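\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Jc}{J^{c,d}}
\newcommand{\Jp}{J^{p,d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of RDRO duality]{Duality for Robust Utility Maximization with Intractable Claims: A Short Proof by Mixing Two Couplings}
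\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the duality theorem of Guan, Liang and Ma, which matches the values and optimizers of constrained and penalized random distributionally robust optimization (RDRO) problems. Mixing two couplings produces a Lagrange multiplier, and this gives the first half of the theorem. The same step at a slightly larger radius, followed by an intersection of nested compact sets, gives the second half. No minimax theorem, separation theorem, subdifferential calculus or entropy-transport theory is used. The concavity and coercivity assumptions and the assumptions on the decision set are not needed. The first half, as originally stated, is false at radius zero; we give a counterexample and the exact condition under which it holds there. Existence and uniqueness of the optimal decision also receive direct proofs, valid at every radius.

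\vskip 5pt\noindent
MSC codes: 90C15, 90C46, 90C47, 91G10
\end{abstract}

\maketitle

\section{\bf Introduction}

An investor who maximizes expected utility may hold a claim whose dependence on the market is unknown. Such a claim is called \textbf{intractable}. When its law is known, the least favorable dependence can be found by rearrangement, and the investment problem can be stated in terms of quantile functions (see, e.g., \citet{HX}, \citet{LXZ}, \citet{CX}).

\citet{GLM} let the law of the claim vary as well, within a $\varphi$-divergence ball. Their main theorem, Theorem~4.1, exchanges the divergence constraint for a penalty. Both their uniqueness theorem and their numerical method rest on it. Our purpose is to prove this theorem by elementary means.

\subsection{Problem setup}
The problem is
\begin{equation}\label{eq:primal}
J^c(\eta):=\sup_{X\in\mc A}\ \inf_{\nu:\,D_\varphi(\nu,\nu_0)\le\eta}\ \inf_{Y\sim\nu}\E[U(X,Y)],
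\end{equation}
where $X$ is a random decision, $Y$ is the claim and $\nu_0$ is its nominal law. The penalized problem drops the constraint and adds $\theta D_\varphi(\nu,\nu_0)$ to the objective. The duality theorem has two halves. First, a constrained optimizer is a penalized optimizer for some $\theta$. Second, \emph{every} subgradient $\eta$ of the penalized value at $\theta>0$ is the divergence of some penalized optimizer, and that optimizer solves the constrained problem of radius $\eta$.

\subsection{Challenges and contributions}
Most of the work lies in the second half. There may be many penalized optimizers, and one must be found whose divergence is exactly $\eta$. \citet{GLM} first show that the penalized value is concave. They then apply the formula for the subdifferential of a supremum \citep[Theorem~4.4.2]{HL}, which places $\eta$ in the convex hull of the divergences of optimizers. They remove the convex hull with the help of entropy-transport theory \citep[Theorem~3.3]{LMS}. An inf--sup interchange and the multiplier theorem of \citet[Section~8.3]{Lu} complete their proof, which is the only earlier one known to us.

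The contributions of this paper are the following.
\begin{enumerate}
\item \textbf{A shorter proof under fewer assumptions.} We look for the required optimizer among the couplings that satisfy the constraint. Its penalized optimality and the exact value of its divergence then follow from weak duality. Both halves thereby reduce to one inequality, which we prove by mixing two couplings. None of the results listed above is invoked.
\item \textbf{The boundary cases.} The first half was stated for all $\eta\ge0$. We prove it for $\eta>0$, show that it can fail at $\eta=0$, and determine when it holds there. We also show that laws of infinite divergence must remain excluded at $\theta=0$. The second half is proved with no exception.
\item \textbf{Existence and uniqueness.} Both follow without duality. Uniqueness holds for all $\eta\ge0$, and not only for radii that arise as subgradients.
\end{enumerate}

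Several ingredients are classical. For relative entropy, the correspondence between constrained and penalized robust problems appears in \citet{HSTW}. Lemma~\ref{lem:mult} is the multiplier rule for one convex constraint, and its proof adapts the comparison of ratios in the one-dimensional step of the Hahn--Banach theorem. Lemma~\ref{lem:cert} is the usual complementary slackness argument, which \citet{GLM} also use. The simplification consists in obtaining the second half from these two lemmas and compactness alone.

Closest in spirit is \citet{ZYG}, who shorten the proof of Wasserstein duality by taking two Legendre transforms of the worst-case value as a function of the radius. Their main theorem concerns the value of the inner problem at a positive radius. Here we also need common optimizers of the two max--min problems, and we do not use biconjugation.

\subsection{Organization}
Section~\ref{sec:form} fixes the setting, and Section~\ref{sec:exist} treats existence. Section~\ref{sec:dual} proves the duality theorem and depends only on Section~\ref{sec:form}. Section~\ref{sec:uniq} treats concavity and uniqueness, and Section~\ref{sec:concl} concludes.

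\section{\bf Problem formulation}\label{sec:form}

\subsection{Notations and concepts}
Let $\mc X\subset\mR^n$ and $\mc Y\subset\mR^m$ be closed convex sets, and let $(\Omega,\mc F,\mP)$ be a non-atomic probability space. The decision set $\mc A$ is a nonempty set of $\mc X$-valued random variables, and $\mc A_d$ is the set of their laws. Spaces of probability measures carry the weak topology. We write $\Gamma_\mu$ for the probability measures on $\mc X\times\mc Y$ with first marginal $\mu$, and $\Pi(\mu,\nu)$ for those $\gamma\in\Gamma_\mu$ whose second marginal $\pi_2^\sharp\gamma$ is $\nu$. The next assumption is in force throughout.

\begin{assumption}[Utility function]\label{as:U}
$U:\mc X\times\mc Y\to\mR$ is bounded and continuous.
\end{assumption}

Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and lower semi-continuous, with the usual normalization $\varphi(1)=0$ (see Remark~\ref{rem:norm}). Fix a probability measure $\nu_0$ on $\mc Y$. If $\nu=\sigma\nu_0+\nu^\perp$ is the Lebesgue decomposition of $\nu$, then
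\[
D_\varphi(\nu,\nu_0):=\int\varphi(\sigma)\,\dd\nu_0+\nu^\perp(\mc Y)\lim_{s\to\infty}\frac{\varphi(s)}s,
\]
where the last term is zero if $\nu^\perp=0$. This functional is convex and weakly lower semi-continuous in $\nu$ \citep[Corollary~2.9]{LMS}. Put
\[
I(\gamma):=\int U\,\dd\gamma,\qquad R(\gamma):=D_\varphi(\pi_2^\sharp\gamma,\nu_0).
\]
Then $I$ is bounded, affine and continuous. All we use about the divergence is that
\begin{equation}\label{eq:R}
R\ge0,\qquad R(\mu\otimes\nu_0)=0,\qquad R\text{ is convex and lower semi-continuous.}
\end{equation}

\subsection{The constrained and penalized RDRO problems}
Let
\[
\Gamma(\mu,\eta):=\{\gamma\in\Gamma_\mu:R(\gamma)\le\eta\},\qquad G_\mu:=\{\gamma\in\Gamma_\mu:R(\gamma)<\infty\}.
\]
For $\eta,\theta\ge0$, the two problems in distributional form are
\begin{align}
\Jc(\eta)&:=\sup_{\mu\in\mc A_d}c_\mu(\eta),& c_\mu(\eta)&:=\inf_{\gamma\in\Gamma(\mu,\eta)}I(\gamma),\label{eq:C}\\
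\Jp(\theta)&:=\sup_{\mu\in\mc A_d}p_\mu(\theta),& p_\mu(\theta)&:=\inf_{\gamma\in G_\mu}\{I(\gamma)+\theta R(\gamma)\}.\label{eq:P}
\end{align}
By \eqref{eq:R}, all four quantities are bounded in absolute value by $\sup|U|$, and $\Jp$ is nondecreasing. Writing $G_\mu$ in place of $\Gamma_\mu$ in \eqref{eq:P} matters only at $\theta=0$; see Remark~\ref{rem:zero}.

An \emph{optimizer} of either problem is a pair $(\mu,\gamma)$ in which $\mu$ attains the supremum and $\gamma$ attains the infimum for that $\mu$. The subdifferential is taken in the concave sense: $\eta\in\partial\Jp(\theta)$ means that
\begin{equation}\label{eq:sub}
\Jp(t)-t\eta\le\Jp(\theta)-\theta\eta\qquad\text{for all }t\ge0.
\end{equation}
This definition makes sense whether or not $\Jp$ is concave.

\section{\bf Existence of the optimal decision}\label{sec:exist}

This section reproves Theorem~3.1 of \citet{GLM} without the stability theory of optimal transport plans. Set $T(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}I(\gamma)$. By Lemma~\ref{lem:approx}, $\inf_{Y\sim\nu}\E[U(X,Y)]=T(\mu,\nu)$ whenever $X\sim\mu$. Hence $J^c=\Jc$, and $X\in\mc A$ is optimal for \eqref{eq:primal} exactly when its law attains the supremum in \eqref{eq:C}.

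We use the standard gluing construction. Let $X\sim\mu$ be defined on some space $(\Omega',\mc F',\mP')$, and disintegrate $\gamma\in\Gamma_\mu$ as $\mu(\dd x)\kappa(x,\dd y)$. Equip $\Omega'\times\mc Y$ with the measure $\mP'(\dd\omega)\kappa(X(\omega),\dd y)$. Its second coordinate $Y$ satisfies $(X,Y)\sim\gamma$, and the variables on $\Omega'$ keep their joint law. We call this \emph{attaching $Y$ to $X$ along $\gamma$}.

\begin{assumption}[Decision set]\label{as:A}
$\mc A_d$ is weakly compact.
\end{assumption}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{as:A}, the suprema in \eqref{eq:primal}, \eqref{eq:C} and \eqref{eq:P} are attained for all $\eta,\theta\ge0$.
\end{theorem}

\begin{proof}
Let $\mu_k\to\mu$ weakly. By Skorokhod's representation theorem, some probability space carries $X_k\sim\mu_k$ and $X\sim\mu$ with $X_k\to X$ almost surely. Given $\gamma\in\Pi(\mu,\nu)$, attach $Y$ to $X$ along $\gamma$. Bounded convergence gives
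\[
\limsup_k T(\mu_k,\nu)\le\lim_k\E[U(X_k,Y)]=I(\gamma).
\]
So $T(\cdot,\nu)$ is upper semi-continuous. The maps $\mu\mapsto c_\mu(\eta)$ and $\mu\mapsto p_\mu(\theta)$ are infima of functions of the form $T(\cdot,\nu)+\text{constant}$. They are therefore upper semi-continuous and attain their maxima on $\mc A_d$.
\end{proof}

\section{\bf Duality}\label{sec:dual}

We first construct a multiplier, then give a test for common optimizers, and finally deduce the theorem. The following is Assumption~4.3 of \citet{GLM}. It holds when $\mc Y$ is compact, and the first half of the theorem does not need it.

\begin{assumption}[Compactness]\label{as:G}
$\Gamma_\mu$ is weakly compact for each $\mu\in\mc A_d$.
\end{assumption}

Since $I+\theta R\le I+\theta\eta$ on $\Gamma(\mu,\eta)$, weak duality holds for all $\eta,\theta\ge0$:
\begin{equation}\label{eq:weak}
p_\mu(\theta)-\theta\eta\le c_\mu(\eta),\qquad\text{and hence}\qquad \Jp(\theta)-\theta\eta\le\Jc(\eta).
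\end{equation}

\subsection{Construction of the multiplier}

\begin{lemma}\label{lem:mult}
Let $\mu\in\mc A_d$ and $\eta>0$. The number
\begin{equation}\label{eq:theta}
\theta=\theta(\eta,\mu):=\inf\left\{\frac{I(\alpha)-c_\mu(\eta)}{\eta-R(\alpha)}:\ \alpha\in\Gamma_\mu,\ R(\alpha)<\eta\right\}
\end{equation}
lies in $[0,\infty)$ and satisfies $c_\mu(\eta)\le p_\mu(\theta)-\theta\eta$.
\end{lemma}

\begin{proof}
Put $f:=I-c_\mu(\eta)$ and $g:=R-\eta$ on $G_\mu$. Then $f\ge0$ wherever $g\le0$, and $g(\mu\otimes\nu_0)<0$. Thus $0\le\theta<\infty$. We must show that $f+\theta g\ge0$ on $G_\mu$. This is clear where $g=0$, and it follows from \eqref{eq:theta} where $g<0$.

Let $g(\beta)>0>g(\alpha)$. Mix $\alpha$ and $\beta$ with weights proportional to $g(\beta)$ and $-g(\alpha)$, respectively. By convexity the mixture has $g\le0$, so it has $f\ge0$. As $f$ is affine, this says that
\[
f(\beta)+\frac{f(\alpha)}{-g(\alpha)}\,g(\beta)\ge0.
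\]
Taking the infimum over $\alpha$ gives $f(\beta)+\theta g(\beta)\ge0$.
\end{proof}

\subsection{A test for common optimizers}

\begin{lemma}\label{lem:cert}
Let $\eta,\theta\ge0$, $\mu\in\mc A_d$ and $\gamma\in\Gamma(\mu,\eta)$, and put $v:=p_\mu(\theta)-\theta\eta$. Suppose that $\Jc(\eta)\le v$ and $I(\gamma)\le v$. Then $(\mu,\gamma)$ is an optimizer of both $\Jc(\eta)$ and $\Jp(\theta)$, and
\[
\Jp(\theta)-\theta\eta=\Jc(\eta),\qquad\theta\,(R(\gamma)-\eta)=0.
\]
\end{lemma}

\begin{proof}
The definitions and \eqref{eq:weak} give
\begin{gather*}
v\le\Jp(\theta)-\theta\eta\le\Jc(\eta)\le v,\qquad\quad v\le c_\mu(\eta)\le I(\gamma)\le v,\\
v\le I(\gamma)+\theta\,(R(\gamma)-\eta)\le I(\gamma)\le v.
\end{gather*}
So every term equals $v$. This gives the two displayed identities, together with $I(\gamma)=c_\mu(\eta)=\Jc(\eta)$ and $I(\gamma)+\theta R(\gamma)=p_\mu(\theta)=\Jp(\theta)$.
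\end{proof}

\subsection{Completion of the duality theorem}

\begin{theorem}[Dual relation; cf.\ {\citealp[Theorem~4.1]{GLM}}]\label{thm:dual}
\leavevmode
\begin{enumerate}
\item Let $\eta>0$. Every optimizer $(\mu^*,\gamma^*)$ of $\Jc(\eta)$ is an optimizer of $\Jp(\theta)$ for $\theta=\theta(\eta,\mu^*)$. Moreover,
\begin{equation}\label{eq:max}
\Jc(\eta)=\max_{t\ge0}\{\Jp(t)-t\eta\},
\end{equation}
and the maximum is attained at $t=\theta$.
\item Let Assumption~\ref{as:G} hold, and let $\theta>0$ and $\eta\in\partial\Jp(\theta)$. Then $\eta\ge0$,
\begin{equation}\label{eq:min}
\Jp(\theta)=\min_{r\ge0}\{\Jc(r)+\theta r\},
\end{equation}
and the minimum is attained at $r=\eta$. For every $\mu^*$ attaining the supremum in $\Jp(\theta)$, there is a coupling $\gamma^*$ with $R(\gamma^*)=\eta$ such that $(\mu^*,\gamma^*)$ is an optimizer of both $\Jp(\theta)$ and $\Jc(\eta)$.
\end{enumerate}
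\end{theorem}

\begin{proof}
(1) By Lemma~\ref{lem:mult},
\[
I(\gamma^*)=\Jc(\eta)=c_{\mu^*}(\eta)\le p_{\mu^*}(\theta)-\theta\eta.
\]
So Lemma~\ref{lem:cert} applies to $(\mu^*,\gamma^*)$. Together with \eqref{eq:weak}, it also gives \eqref{eq:max}.

(2) As $\Jp$ is nondecreasing, \eqref{eq:sub} with $t=\theta+1$ gives $\eta\ge0$. Put $v:=\Jp(\theta)-\theta\eta$, and fix any $\mu\in\mc A_d$. For $\varepsilon>0$ and $t:=\theta(\eta+\varepsilon,\mu)$, Lemma~\ref{lem:mult} and \eqref{eq:sub} give
\begin{equation}\label{eq:eps}
c_\mu(\eta+\varepsilon)\le p_\mu(t)-t(\eta+\varepsilon)\le\Jp(t)-t\eta\le v.
\end{equation}
Hence the nested compact sets
\begin{equation}\label{eq:K}
\{\gamma\in\Gamma_\mu:\ R(\gamma)\le\eta+\varepsilon,\ I(\gamma)\le v+\varepsilon\},\qquad\varepsilon>0,
\end{equation}
are nonempty. They have a common point $\gamma_\mu$, which satisfies $R(\gamma_\mu)\le\eta$ and $I(\gamma_\mu)\le v$. Since $\mu$ was arbitrary, $\Jc(\eta)\le v$. Together with \eqref{eq:weak}, this proves \eqref{eq:min}.

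Finally, $v=p_{\mu^*}(\theta)-\theta\eta$, so Lemma~\ref{lem:cert} applies to $\mu^*$ and $\gamma^*:=\gamma_{\mu^*}$. Because $\theta>0$, it also gives $R(\gamma^*)=\eta$.
\end{proof}

\subsection{The boundary cases}
\citet{GLM} state part (1) for $\eta=0$ too. The Slater condition used in their proof fails there, and so can the statement.

\begin{example}\label{ex}
Take $\mc X=[0,\infty)$, $\mc Y=[-2,2]$, $\mc A=\{X\ge0:\E[X]\le1\}$ and
\[
U(x,y)=e^{-1}-e^{-x}+y,\qquad\varphi(s)=(s-1)^2,\qquad\nu_0=\tfrac12(\delta_{-1}+\delta_1).
\]
Here $U$ is bounded, continuous and strictly concave in $x$, the set $\mc A$ is convex, $\mc A_d$ and $\Gamma_\mu$ are weakly compact, and $\varphi$ is superlinear. So all hypotheses of the original theorem hold.

A law of finite divergence is carried by $\{-1,1\}$, and if its mean is $a$, its divergence is $a^2$. By Jensen's inequality, $\max_{X\in\mc A}\E[e^{-1}-e^{-X}]=0$. Therefore
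\[
\Jc(\eta)=-\min\{\sqrt\eta,1\},\qquad\Jp(\theta)=\min_{|a|\le1}\{a+\theta a^2\}<0.
\]
Since $\Jc(0)=0$, no $t$ attains the value required by \eqref{eq:max} at $\eta=0$. Moreover, the constrained optimizer $(\delta_1,\delta_1\otimes\nu_0)$ has $a=0$, so it solves no penalized problem.
\end{example}

The next proposition says exactly what remains true. Its condition is the familiar exact penalty, or calmness, condition (see \citet{Bu}).

\begin{proposition}[Radius zero]\label{prop:zero}
Let $(\mu^*,\gamma^*)$ be an optimizer of $\Jc(0)$, and let $\theta\ge0$. The conclusions of Theorem~\ref{thm:dual}(1) hold for $\eta=0$ and this $\theta$ if and only if
\begin{equation}\label{eq:calm}
I(\gamma^*)-I(\gamma)\le\theta R(\gamma)\qquad\text{for all }\gamma\in G_{\mu^*}.
\end{equation}
Under Assumption~\ref{as:G}, one always has $\Jc(0)=\sup_{t\ge0}\Jp(t)$.
\end{proposition}

\begin{proof}
Since $R(\gamma^*)=0$, condition \eqref{eq:calm} says that $\gamma^*$ attains $p_{\mu^*}(\theta)$. It is therefore necessary. It is sufficient by Lemma~\ref{lem:cert} and \eqref{eq:weak}. For the last claim, \eqref{eq:eps} holds with $\eta=0$ and $v:=\sup_t\Jp(t)$. The sets \eqref{eq:K} then give $\Jc(0)\le v$, and \eqref{eq:weak} gives the reverse inequality.
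\end{proof}

\begin{remark}[Penalty zero]\label{rem:zero}
Definition \eqref{eq:P} reads $0\cdot\infty$ as $\infty$, as in \citet{ZYG}. Suppose instead that it is read as $0$, so that $p_\mu(0)=\inf_{\Gamma_\mu}I$. Part (2) is unaffected: under either reading $\Jp(0)\le\Jp(t)$, so \eqref{eq:sub} for $t>0$ implies \eqref{eq:sub} for $t=0$.

Inequality \eqref{eq:weak} and Lemma~\ref{lem:cert} also remain valid. Hence part (1) still holds if $\theta(\eta,\mu^*)>0$, or if $\gamma^*$ minimizes $I$ on all of $\Gamma_{\mu^*}$. In the remaining case no $t\ge0$ has the properties asserted in part (1). Indeed, such a $t$ satisfies $c_{\mu^*}(\eta)=p_{\mu^*}(t)-t\eta$. This forces $t\le\theta(\eta,\mu^*)=0$, and then $I(\gamma^*)=\inf_{\Gamma_{\mu^*}}I$.

This failure occurs in Example~\ref{ex} for every $\eta>1$. There $\Jc(\eta)=-1$, while $\Jp(0)$ becomes $-2$ and $\Jp(t)-t\eta\le-1+t(1-\eta)<-1$ for $t>0$. So the theorem requires the reading in \eqref{eq:P}.
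\end{remark}

\begin{remark}[Normalization]\label{rem:norm}
For a general $\varphi$, Jensen's inequality gives $R\ge\varphi(1)=R(\mu\otimes\nu_0)$, so no coupling is feasible at radii below $\varphi(1)$. If $\varphi(1)<\infty$, then $R-\varphi(1)$ satisfies \eqref{eq:R}. All proofs apply to it, with $\eta-\varphi(1)$ in place of $\eta$, and the boundary radius becomes $\varphi(1)$.
\end{remark}

\section{\bf Uniqueness of the optimal decision}\label{sec:uniq}

Concavity has played no part so far. It ensures that the subgradients in Theorem~\ref{thm:dual}(2) exist and, in its strict form, that the optimal decision is unique. Both facts come from one inequality.

\begin{assumption}[Concavity]\label{as:conc}
$\mc A$ is convex, and $U(\cdot,y)$ is concave for every $y\in\mc Y$.
\end{assumption}

Under this assumption, let $X_1,X_2\in\mc A$ have laws $\mu_1,\mu_2$, let $0<\lambda<1$, and let $\mu\in\mc A_d$ be the law of $X:=\lambda X_1+(1-\lambda)X_2$. Given $\gamma\in\Gamma_\mu$, attach $Y$ to $X$ along $\gamma$, and let $\gamma_i\in\Gamma_{\mu_i}$ be the law of $(X_i,Y)$. Then
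\begin{equation}\label{eq:split}
R(\gamma_1)=R(\gamma_2)=R(\gamma),\qquad I(\gamma)\ge\lambda I(\gamma_1)+(1-\lambda)I(\gamma_2).
\end{equation}
The inequality is strict if every $U(\cdot,y)$ is strictly concave and $\mP(X_1\ne X_2)>0$.

\begin{proposition}\label{prop:conc}
Under Assumption~\ref{as:conc}, $\Jp$ is concave on $[0,\infty)$. In particular, $\partial\Jp(\theta)\ne\emptyset$ for every $\theta>0$.
\end{proposition}

\begin{proof}
Let $\theta=\lambda\theta_1+(1-\lambda)\theta_2$ with $\theta_1,\theta_2\ge0$. By \eqref{eq:split}, each $\gamma\in G_\mu$ satisfies
\[
I(\gamma)+\theta R(\gamma)\ge\lambda p_{\mu_1}(\theta_1)+(1-\lambda)p_{\mu_2}(\theta_2).
\]
So the right-hand side is at most $p_\mu(\theta)\le\Jp(\theta)$. Taking the supremum over $X_1$ and $X_2$ proves concavity. A finite concave function has a subgradient at each interior point of its domain.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:uniq}
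Let Assumptions~\ref{as:G} and~\ref{as:conc} hold, with every $U(\cdot,y)$ strictly concave. Then, for each $\eta\ge0$, any two optimal decisions for \eqref{eq:primal} agree almost surely.
\end{theorem}

\begin{proof}
Suppose that $X_1$ and $X_2$ are optimal and $\mP(X_1\ne X_2)>0$. Take $\lambda=\frac12$ above, and let $\gamma$ minimize $I$ on the nonempty compact set $\Gamma(\mu,\eta)$. The strict form of \eqref{eq:split} gives the contradiction
\[
\Jc(\eta)\ge c_\mu(\eta)=I(\gamma)>\tfrac12c_{\mu_1}(\eta)+\tfrac12c_{\mu_2}(\eta)=\Jc(\eta).\qedhere
\]
\end{proof}

\section{\bf Conclusion}\label{sec:concl}

Both halves of the RDRO duality theorem follow from the multiplier \eqref{eq:theta}, used at radius $\eta$ for the first half and at radii $\eta+\varepsilon$ for the second. The divergence enters only through \eqref{eq:R}. The results therefore hold for every nonnegative, convex, weakly lower semi-continuous function of $\nu$ that vanishes at $\nu_0$. For compact $\mc Y$, this includes the Wasserstein cost $W_q^q(\nu,\nu_0)$ with $1\le q<\infty$, an extension that \citet{GLM} proposed for future work.

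\appendix
\section{Approximation of a coupling on the given probability space}

Sections~\ref{sec:exist} and~\ref{sec:uniq} identify \eqref{eq:primal} with \eqref{eq:C}; the duality theorem does not use this identification. \citet[Appendix~B]{GLM} justify it by realizing each coupling exactly on $\Omega$. That is not always possible: if $X$ generates $\mc F$, every variable independent of $X$ is almost surely constant. An approximation suffices, and it follows from a standard partition argument (see, e.g., \citealp[Section~2]{BL}).

\begin{lemma}\label{lem:approx}
Let $X\sim\mu$ be defined on $\Omega$, and let $\gamma\in\Pi(\mu,\nu)$. There are variables $Y_k\sim\nu$ on $\Omega$ such that the law of $(X,Y_k)$ converges weakly to $\gamma$. Consequently, $\inf_{Y\sim\nu}\E[U(X,Y)]=T(\mu,\nu)$.
\end{lemma}

\begin{proof}
Partition $\mc X$ into countably many nonempty Borel sets $B_j$ of diameter at most $1/k$, and let $q_k$ map each $B_j$ to one of its points. If $\mu(B_j)>0$, the conditional probability on $\{X\in B_j\}$ is non-atomic, so it carries a variable with law $\gamma(B_j\times\cdot)/\mu(B_j)$. Let $Y_k$ equal that variable on $\{X\in B_j\}$, and a fixed point of $\mc Y$ on the remaining null set.

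The law of $(q_k(X),Y_k)$ is then the image of $\gamma$ under $(x,y)\mapsto(q_k(x),y)$. Thus $Y_k\sim\nu$, and $|\E[h(X,Y_k)]-\int h\,\dd\gamma|\le2/k$ for every bounded $1$-Lipschitz function $h$. This proves weak convergence, so $\E[U(X,Y_k)]\to I(\gamma)$. The infimum over $Y$ is therefore at most $T(\mu,\nu)$. The reverse inequality holds because the law of $(X,Y)$ lies in $\Pi(\mu,\nu)$ whenever $Y\sim\nu$.
\end{proof}

\end{document}
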